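\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\F}{{\mathbb F}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\inner}[1]{\langle{#1}\rangle}

\begin{document}
\title{Local reduction of code realizations\\ and Gromov hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear realization of a code on a graph is irreducible at radius $r$ if no change within one ball of radius $r$ lowers its total state dimension. It is shown that Gromov hyperbolicity governs whether such realizations are nearly minimal. On every connected graph with $n$ vertices and hyperbolicity $\delta$, irreducibility at a radius of order $\delta\log\log n/\varepsilon$ forces the total state dimension to be within a factor $1+\varepsilon$ of the minimum over all linear realizations of the code on that graph. No radius up to $\delta/6$ guarantees a factor below $29/28$, and the term $\log\log n$ cannot be removed in general. On a class of graphs of bounded degree, the worst ratio tends to $1$ with the radius if $\delta$ is bounded, and is infinite at every radius otherwise.
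\end{abstract}

\section{Introduction}\label{S-Intro}
On a cycle-free graph, a linear realization is minimal as soon as no single state space can be trimmed or merged~\cite{FGL13}. One cycle is enough to destroy this principle. Gluesing-Luerssen and Forney~\cite{GLF12,GLF13} characterized the locally irreducible tail-biting trellises, under an assumption on span lengths, and found that they need not be minimal. For general graphs, \cite{FGL13} gives necessary conditions for irreducibility and leaves the rest of the theory open.

Behind these papers lies the question of how much the absence of local reductions says about global complexity. We answer it for all graphs, with complexity measured by the total state dimension. The radius at which one has to look is the Gromov hyperbolicity of the graph, up to a doubly logarithmic factor that is sometimes needed. No assumption is made on the code, the field, or the dimensions of the alphabets.

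Section~\ref{S-Duality} pairs a realization with its dual, so that two realizations of one code can be spliced. Section~\ref{S-Nec} shows that a radius comparable to the hyperbolicity is necessary, and Section~\ref{S-Suff} proves the sufficient condition. Earlier work is compared in Section~\ref{S-Sum}.

\medskip
Throughout, $\F$ is any field, vector spaces are finite-dimensional, and $G=(V,E)$ is a finite connected simple graph with $n\geq2$ vertices and distance $d$. Each edge $e$ is oriented arbitrarily, from $e^-$ to $e^+$. An edge is \emph{inside} $B\subseteq V$ if both its ends are in $B$.

A \emph{code} on $G$ is a subspace $\CC\subseteq\prod_{v\in V}\A_v$, where some of the symbol spaces $\A_v$ may be zero. A (linear normal) \emph{realization} $R$ of $\CC$ consists of state spaces $\SSS_e$, $e\in E$, and linear constraint codes $\CC_v\subseteq\A_v\times\prod_{e\ni v}\SSS_e$, $v\in V$. It is required that $\CC$ be the set of symbol configurations that extend to a configuration satisfying all constraints. The \emph{size} of $R$ is
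\[
 \sigma(R)=\sum_{e\in E}\dim\SSS_e ,
\]
and $\sigma^*(\CC)$ is the least size of a realization of $\CC$ on $G$. On a cycle, minimizing $\sigma$ is the problem of minimizing the product of the state space sizes, solved by Koetter and Vardy~\cite{KV03}.

\begin{defi}\label{D-Red}
A \emph{$B$-replacement} of $R$ is a realization of the same code that has the same constraint codes at all vertices outside $B$ and the same state spaces on all edges not inside $B$. For an integer $r\geq1$, we call $R$ \emph{irreducible at radius $r$} if it has no $B$-replacement of smaller size for any ball $B$ of radius $r$. The \emph{gap} $\gamma(G,r)$ is the least $\gamma\in[1,\infty]$ such that $\sigma(R)\leq\gamma\,\sigma^*(\CC)$ for every code $\CC$ on $G$ and every realization $R$ of $\CC$ that is irreducible at radius $r$.
\end{defi}

As in~\cite{GLF12}, a replacement has to preserve only the code, and not the behavior of the fragment on $B$. In contrast to~\cite{GLF12}, one state space may grow if the total decreases. This freedom is needed, since otherwise a single wire routed the long way around a cycle could never be moved, at any radius.

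A \emph{geodesic} is a shortest path. The \emph{hyperbolicity} $\delta=\delta(G)$ is the least positive integer such that, in every triangle of geodesics, each vertex of a side is within distance $\delta$ of the union of the other two sides~\cite[Ch.~III.H]{BH99}. Let $N$ be the largest number of vertices in a ball of radius $112\delta$, and put
\[
 \Lambda=\lceil\log_2(1+\ln N)\rceil\geq1 .
\]
Thus $\Lambda=O(\log\log n)$, and $\Lambda$ is also bounded in terms of $\delta$ and the maximum degree. Our main result is the following.

\begin{theo}\label{T-Main}
Over every field the following hold.
\begin{enumerate}
\item[(i)] For every $G$ and every $r\geq10^4\delta\Lambda$,
\[
 \gamma(G,r)\leq1+10^4\,\delta\Lambda/r .
\]
\item[(ii)] For every $G$ and every $r$ we have $\gamma(G,r)\geq\sqrt{\delta}/(32r)$. If $r\leq\delta/6$, then also $\gamma(G,r)\geq29/28$.
\item[(iii)] There is a constant $\delta_0$ such that, for every sufficiently large $r$, some graph with $\delta\leq\delta_0$ and $\log_2\log_2n=r+O(1)$ has $\gamma(G,r)\geq n^{1/3}$.
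\end{enumerate}
\end{theo}

\section{Duality and Flows}\label{S-Duality}
Write $\hat X$ for the dual of a vector space $X$. Put $\epsilon(v,e)=1$ if $v=e^-$ and $\epsilon(v,e)=-1$ if $v=e^+$. We use the Normal Graph Duality Theorem~\cite{Fo01} in the following form. If $R$ realizes $\CC$, then $\hat c\in\prod_v\hat\A_v$ belongs to $\CC^\perp$ if and only if there are $\hat s_e\in\hat\SSS_e$ such that
\begin{equation}\label{e-dual}
 \inner{a,\hat c_v}=\sum_{e\ni v}\epsilon(v,e)\inner{s_e,\hat s_e}
\end{equation}
for all $v$ and all $(a,(s_e)_{e\ni v})\in\CC_v$.

For a family $z=(z_e)_{e\in E}$ of bilinear forms on $\CC\times\CC^\perp$, let
\[
 \partial z(v)=\sum_{e\ni v}\epsilon(v,e)z_e,\qquad \|z\|=\sum_e\rk z_e .
\]
Since rank is subadditive, $\|\cdot\|$ satisfies the triangle inequality. A \emph{flow} for $\CC$ is a family $\Phi$ such that, for all $v$, the form $\partial\Phi(v)$ is $(c,\hat c)\mapsto\inner{c_v,\hat c_v}$. On a cycle, flows are the state matrices of the tail-biting BCJR construction~\cite{NS06,GLW11}. We need a local version of that construction.

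\begin{lemma}\label{L-Flow}
Every realization $R$ of $\CC$ admits a flow $\Phi$ with $\rk\Phi_e\leq\dim\SSS_e$ for all $e$ and with the following property. If $B\subseteq V$ and $\Phi'$ is a flow that agrees with $\Phi$ on all edges not inside $B$, then $R$ has a $B$-replacement with state dimension $\rk\Phi'_e$ on each edge $e$ inside $B$.
\end{lemma}

\begin{IEEEproof}
Choose linear maps $\alpha_e:\CC\to\SSS_e$ that extend each codeword to a valid configuration. Choose linear maps $\hat\alpha_e:\CC^\perp\to\hat\SSS_e$ such that \eqref{e-dual} holds with $\hat s_e=\hat\alpha_e\hat c$. At every vertex $v$ we then have:
\begin{enumerate}
\item[(a)] $\CC_v$ contains $(c_v,(\alpha_ec)_{e\ni v})$ for all $c\in\CC$;
\item[(b)] every word of $\CC_v$ satisfies \eqref{e-dual} with $\hat s_e=\hat\alpha_e\hat c$, for all $\hat c\in\CC^\perp$.
\end{enumerate}
Hence $\Phi_e(c,\hat c)=\inner{\alpha_ec,\hat\alpha_e\hat c}$ defines a flow with the stated rank bound.

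Conversely, any state spaces, maps and constraint codes satisfying (a) and (b) realize $\CC$. Indeed, (a) shows that all codewords are generated. Summing \eqref{e-dual} over $v$ shows that every generated word is orthogonal to $\CC^\perp$.

Now let $\Phi'$ be given. For $e$ inside $B$, replace $\SSS_e,\alpha_e,\hat\alpha_e$ by a factorization $\Phi'_e(c,\hat c)=\inner{\alpha_ec,\hat\alpha_e\hat c}$ through a space of dimension $\rk\Phi'_e$. For $v\in B$, replace $\CC_v$ by $\{(c_v,(\alpha_ec)_{e\ni v})\mid c\in\CC\}$. At such a vertex (a) holds by definition, and (b) is the flow equation for $\Phi'$. Nothing has changed at the other vertices.
\end{IEEEproof}

\begin{cor}\label{C-Flow}
Let $R$ be irreducible at radius $r$, and let $\Phi$ be as in Lemma~\ref{L-Flow}. Then $\sigma(R)=\|\Phi\|$. Moreover, $\|\Phi+z\|\geq\|\Phi\|$ whenever $\partial z=0$ and $z$ is supported on the edges inside a ball of radius $r$.
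\end{cor}

\begin{IEEEproof}
Taking $\Phi'=\Phi$ and $B=\{e^-,e^+\}$ gives $\rk\Phi_e=\dim\SSS_e$. For the second claim take $\Phi'=\Phi+z$.
\end{IEEEproof}

\section{Necessary Condition for a Small Gap}\label{S-Nec}
Repetition codes suffice to prove Theorem~\ref{T-Main}(ii). The \emph{support} of a realization is the set of edges with nonzero state space. Consider the repetition code with one symbol from $\F$ at each vertex of a set $Y$. The support of any realization connects $Y$, because the code is not a direct product. Conversely, equality constraints along a tree containing $Y$ realize this code, with size equal to the number of edges of the tree.

\begin{lemma}\label{L-Path}
Let $Z\subseteq V$ induce a connected subgraph, and let $q_0,\ldots,q_\ell$, $\ell\geq1$, be a path that meets $Z$ exactly in $q_0$. Put $f=0$ on $Z$ and $f(q_t)=t$. Suppose that $|f(u)-f(v)|\leq d(u,v)$ for all $u,v$ in the domain of $f$ with $d(u,v)\leq2r$. Then
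\[
 \gamma(G,r)\geq\frac{|Z|-1+\ell}{|Z|-1+d(Z,q_\ell)} .
\]
\end{lemma}

\begin{IEEEproof}
Take the repetition code on $Z\cup\{q_\ell\}$. The denominator is an upper bound for $\sigma^*$. The numerator is the size of the realization along the tree $T$ formed by the path and a spanning tree of $Z$. We show that this realization is irreducible at radius $r$.

Let $B$ be a ball of radius $r$. The support of a $B$-replacement contains a path from $Z$ to $q_\ell$ with only its first vertex in $Z$. This path consists of edges of $T$ and of subpaths in $B$ whose ends lie on $T$. Along each piece, $f$ changes by at most the length of the piece. So the path has length at least $\ell$. The component of the support that contains $Z$ therefore has at least $|Z|+\ell$ vertices, and hence at least $|Z|-1+\ell$ edges.
\end{IEEEproof}

\medskip
The next lemma is a standard way of extracting a short loop from a fat triangle; compare the proof of \cite[Thm.~III.H.2.9]{BH99}.

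\begin{lemma}\label{L-Detour}
If $\delta\geq2$, there are a geodesic $Q$ of length $2\delta$, with ends $x,y$ and midpoint $m$, and a walk $P$ from $x$ to $y$ of length at most $28\delta$ that stays at distance at least $\delta$ from $m$.
\end{lemma}

\begin{IEEEproof}
Some triangle with corners $a,b,c$ has a vertex $m$ on the side $[a,b]$ at distance exactly $\delta$ from $U=[a,c]\cup[b,c]$. Let $Q$ be the part of $[a,b]$ within distance $\delta$ of $m$.

From $x$, walk along $[a,b]$ away from $m$ for $\delta$ steps, or until the side ends. Then take a shortest path to $U$, arriving at $x'$. This uses at most $2\delta$ steps and stays at distance at least $\delta$ from $m$. Obtain $y'\in U$ from $y$ in the same way. Both $x'$ and $y'$ are within $3\delta$ of $m$, so $d(x',y')\leq6\delta$. It remains to join them in $24\delta$ steps.

Let $[x',c]$ and $[y',c]$ be geodesics contained in $U$. If $d(x',c)\leq8\delta$, their union will do. Otherwise let $u\in[x',c]$ be at distance $8\delta$ from $x'$. It is at distance at least $2\delta$ from any geodesic $[x',y']$, and hence within $\delta$ of some $u'\in[y',c]$. As $d(u,m)\geq5\delta$, the walk from $x'$ through $u$ and $u'$ to $y'$ stays at distance at least $\delta$ from $m$. Its length is at most $8\delta+\delta+15\delta$.
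\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{T-Main}(ii)]
Suppose first that $r\leq\delta/6$. Write the geodesic of Lemma~\ref{L-Detour} as $Q=(q_0,\ldots,q_{2\delta})$ with $q_0=x$. Let $Z$ consist of the vertices of $P$ from $x$ up to the first one at distance $6r$ from $y$. Then $d(Z,y)=6r$ and $|Z|-1+6r\leq28\delta$.

Since $d(Z,m)\geq\delta$, we have $d(Z,q_t)\geq t$ for $t\leq\delta$. For $t=2\delta-j$ with $j<\delta$ we have $d(Z,q_t)\geq\max\{j,6r-j\}\geq3r$. Thus Lemma~\ref{L-Path} applies and gives
\[
 \gamma(G,r)\geq1+\frac{2\delta-6r}{28\delta}\geq\frac{29}{28}.
\]

For the other bound we may assume $\sqrt\delta>32r$. Let $\rho$ be the largest integer with $60\rho^2<\delta$. Then $\rho+1\geq\sqrt\delta/8$ and $\rho>3r$. With $x,m$ as in Lemma~\ref{L-Detour}, put $\varphi(v)=\max\{0,\delta-d(v,m)\}$. For a walk $W$, define the following sum over its steps:
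\[
 I(W)=\sum_{u\to v}\frac{\varphi(u)+\varphi(v)}2\,\bigl(d(x,v)-d(x,u)\bigr).
\]
The closed walk formed by $Q$ and the reverse of $P$ has length at most $30\delta$, and $I=\delta^2$. A closed walk of length at most $2\rho$ has $|I|\leq2\rho^2$, as one sees by subtracting from $\varphi$ its value at the starting point.

Starting with the former walk, repeatedly replace a non-geodesic subwalk of length at most $\rho$ by a geodesic. There are at most $30\delta$ such steps, so $I$ changes by at most $60\delta\rho^2<\delta^2$. We end with a closed walk $w_0,w_1,\ldots$ of positive length in which all subwalks of length at most $\rho$ are geodesics. In particular, its length exceeds $\rho$.

Choose $i<j$ with $j-i>3r$ and $d(w_i,w_j)\leq3r$ such that $j-i$ is least. Then $j-i>\rho$. By minimality $d(w_i,w_{j-1})>3r$, so $d(w_i,w_j)=3r$. If $i\leq k<l\leq j$ and $d(w_k,w_l)\leq2r$, then minimality gives $l-k\leq3r$, and hence $d(w_k,w_l)=l-k$. So $w_i,\ldots,w_j$ is a path to which Lemma~\ref{L-Path} applies with $Z=\{w_i\}$. This yields $\gamma(G,r)\geq(\rho+1)/(3r)\geq\sqrt\delta/(24r)$.
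\end{IEEEproof}

\section{Sufficient Condition for a Small Gap}\label{S-Suff}
We shall compare the flow of an irreducible realization with an optimal flow by exchanging the two on one region at a time. The difficulty is to restore the flow equations at a cost much smaller than the diameter of the region per boundary edge. Hyperbolicity allows us to do this through a system of random gates.

Fix a root $o\in V$ and put $\beta=8\delta$. The \emph{height} of a vertex is $|x|=d(o,x)$, and the height of an edge is $|e|=\min\{|e^-|,|e^+|\}$. The Gromov product $(x|y)=\frac12(|x|+|y|-d(x,y))$ satisfies
\begin{equation}\label{e-four}
 (x|y)\geq\min\{(x|z),(z|y)\}-\beta/2 .
\end{equation}
Indeed, a geodesic $[x,y]$ contains equal or consecutive vertices within $\delta$ of $[o,x]$ and $[o,y]$, respectively. This gives $(x|y)\leq d(o,[x,y])\leq(x|y)+2\delta+\frac12$, and \eqref{e-four} follows by considering a triangle with corners $x,y,z$. Since $1-2^{-1/\beta}\geq1/(2\beta)$, we also have
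\begin{equation}\label{e-sums}
 \sum_{t\geq0}\frac{2^{-t/\beta}}\beta\leq2,\qquad
 \sum_{t\geq0}\frac{t\,2^{-t/\beta}}\beta\leq4\beta .
\end{equation}

The first step applies the random partition of~\cite{CKR04,FRT04} to a visual metric in the sense of \cite[Sec.~III.H.3]{BH99}.

\begin{lemma}\label{L-Center}
For each integer $h\geq0$ there is a random map $\pi_h$ from the vertices of height at least $h$ to those of height $h$ such that $(x|\pi_hx)\geq h-6\beta$ for all $x$. For every edge with $|e|\geq h$ it satisfies $d(\pi_he^-,\pi_he^+)\leq14\beta$ and
\[
 \Pr[\pi_he^-\neq\pi_he^+]\leq(1+\ln N)\,\beta^{-1}2^{-(|e|-h)/\beta}.
\]
\end{lemma}

\begin{IEEEproof}
Give every edge of $G$ the weight $\omega(e)=\beta^{-1}2^{-(|e|-h)/\beta}$, and let $d_\omega$ be the resulting distance. By \eqref{e-sums}, every vertex of height at least $h$ is within $d_\omega$-distance $2$ of a vertex of height $h$. We claim that
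\begin{equation}\label{e-vis}
 |y|=h,\ d_\omega(x,y)\leq4\ \Longrightarrow\ (x|y)\geq h-6\beta .
\end{equation}

Put $q(u,v)=2^{-((u|v)-h)/\beta}$. By \eqref{e-four} we have $q(u,v)\leq\sqrt2\max\{q(u,w),q(w,v)\}$. It follows by induction on $k\geq1$ that any vertices $x_0,\ldots,x_k$ satisfy
\[
 q(x_0,x_k)\leq2S,\quad\text{where } S=\sum_{i=1}^kq(x_{i-1},x_i).
\]
To see this, choose a link such that the links before it and the links after it each sum to at most $S/2$. The chain splits into at most three nonempty parts, and by induction $q\leq S$ for the ends of each part. Hence $q(x_0,x_k)\leq(\sqrt2)^2S$.

Now cut an $\omega$-shortest path from $x$ to $y$ into pieces of $\beta$ edges and a shorter, possibly trivial, last piece. A full piece with ends $u,v$ has $(u|v)\geq|u|-\beta$, and its weight is at least $\frac12\,2^{-(|u|-h)/\beta}$. So $q(u,v)$ is at most four times its weight. The last piece ends at $y$ and has $q\leq2$. Therefore $q(x,y)\leq2(16+2)<2^6$, which proves \eqref{e-vis}.

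Choose $t$ uniformly in $[2,4]$ and, independently, a uniformly random order of the vertices of height $h$. Let $\pi_hx$ be the first of them within $d_\omega$-distance $t$ of $x$. Then $(x|\pi_hx)\geq h-6\beta$ by \eqref{e-vis}.

Fix $e$ with $|e|\geq h$. Let $y_1,y_2,\ldots$ be the vertices of height $h$ within $d_\omega$-distance $4$ of $\{e^-,e^+\}$, listed by increasing distance. Using $(e^-|e^+)\geq h-\frac12$, \eqref{e-vis}, and \eqref{e-four} twice, we get $(y_i|y_j)\geq h-7\beta$. So $d(y_i,y_j)\leq14\beta=112\delta$, and the list has at most $N$ members.

Suppose that $\pi_he^-\neq\pi_he^+$, and let $y_j$ be the earlier of these two vertices in the random order. Then $t$ lies between $d_\omega(y_j,e^-)$ and $d_\omega(y_j,e^+)$, and $y_j$ precedes $y_1,\ldots,y_{j-1}$. For fixed $j$ these events are independent, with probabilities at most $\omega(e)/2$ and $1/j$. Summing over $j\leq N$ completes the proof.
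\end{IEEEproof}

\medskip
Put $\lambda=\beta\Lambda\geq\beta$. For an integer $h$ and a vertex $x$ with $|x|\geq h$, define the \emph{gate}
\[
 g_hx=\pi_{\max\{h-\lambda,0\}}\,x .
\]
It equals $o$ if $h\leq\lambda$. Lemma~\ref{L-Center} and \eqref{e-four} give, for $h\leq h'\leq|x|$,
\begin{align}
 d(x,g_hx)&\leq|x|-h+13\lambda,\label{e-g1}\\
 d(g_{h'}x,g_hx)&\leq h'-h+13\lambda.\label{e-g2}
\end{align}
An edge with $|e|\geq h$ is \emph{split at $h$} if $g_he^-\neq g_he^+$. These two gates are always within distance $14\lambda$. Since $2^\Lambda\geq1+\ln N$,
\begin{equation}\label{e-g3}
 \Pr[e\text{ is split at }h]\leq\beta^{-1}2^{-(|e|-h)/\beta}.
\end{equation}

The next proposition is the core of the argument. Each of its maps fixes one region and collapses the rest of the graph onto the gates of that region.

\begin{prop}\label{P-Loc}
For each integer $L\geq1$ there is a random finite family of maps $p:V\to V$, with pairwise disjoint sets $E_p\subseteq E$, such that:
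\begin{enumerate}
\item[(a)] $p$ fixes both ends of every edge in $E_p$;
\item[(b)] the image of $p$ lies in a ball of radius $L+13\lambda$;
\item[(c)] for every edge $e$, the expectation of
\[
 \kappa(e)=\mathbf 1\Bigl[e\notin\bigcup_pE_p\Bigr]+\sum_{p:\,e\notin E_p}d(pe^-,pe^+)
\]
is at most $120\lambda/L$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Choose a residue class modulo $L$ uniformly, independently of the gates, and call its members \emph{cut levels}. For each cut level $h>-L$ and each vertex $g$ in the image of $g_h$, define
\[
 p_{h,g}(x)=\begin{cases}
 x&\text{if }h\leq|x|<h+L,\ g_hx=g,\\
 g_{h+L}x&\text{if }|x|\geq h+L,\ g_hx=g,\\
 g&\text{otherwise.}
 \end{cases}
\]
Let $E_p$ consist of the edges with both ends in the first case. These sets are disjoint, and (a) holds. By \eqref{e-g1} and \eqref{e-g2}, (b) holds with center $g$.

Fix an edge $e$ and put $a=|e|$. We bound the contribution to the sum in (c) of all maps with a given cut level $h$.

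If $h>a$, the contribution is zero unless $h=a+1$ and $e$ has an end $x$ of height $h$. In that case only $g=g_hx$ contributes, and it gives $d(x,g_hx)\leq13\lambda$.

If $h\leq a$ and $e$ is split at $h$, only the gates $g_he^-$ and $g_he^+$ contribute. By \eqref{e-g1} and \eqref{e-g2}, each gives at most $a+1-h+13\lambda$.

If $h\leq a$ and $e$ is not split at $h$, only the map $p$ of the common gate can contribute. There are three possibilities. If both ends have height below $h+L$, then $e\in E_p$ and there is no contribution. If exactly one does, then $h+L=a+1$ and the contribution is at most $1+13\lambda$. If neither does, the contribution is at most $14\lambda$, and it is zero unless $e$ is split at the cut level $h+L$.

Finally, $e$ lies in some $E_p$ unless $a+1$ is a cut level or $e$ is split at the largest cut level $h\leq a$. Adding up, and using $\lambda\geq8$, we obtain
\[
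 \kappa(e)\leq27\lambda\,\mathbf 1[a+1\text{ is a cut level}]+\sum_h\bigl(2(a-h)+41\lambda\bigr),
\]
where $h$ runs over the cut levels $h\leq a$ at which $e$ is split. Every integer is a cut level with probability $1/L$. By \eqref{e-g3} and \eqref{e-sums}, the expectation is at most $(27\lambda+8\beta+82\lambda)/L\leq120\lambda/L$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{T-Main}(i)]
Let $R$ realize $\CC$ and be irreducible at radius $r\geq10^4\delta\Lambda=1250\lambda$. Let $\Phi$ and $\Phi^*$ be the flows that Lemma~\ref{L-Flow} attaches to $R$ and to a realization of least size. Then $\|\Phi\|=\sigma(R)$ and $\|\Phi^*\|\leq\sigma^*(\CC)$. Put
\[
 z=\Phi^*-\Phi,\qquad w_e=\rk\Phi_e+\rk\Phi^*_e .
\]
We have $\partial z=0$ and $\rk z_e\leq w_e$. Apply Proposition~\ref{P-Loc} with $L=\lfloor r/2\rfloor-13\lambda\geq0.48r$.

For each map $p$ and each edge $e$, choose a geodesic from $pe^-$ to $pe^+$, and let $\chi_{p,e}\in\{0,\pm1\}^E$ be its signed indicator. For $e\in E_p$ this geodesic is $e$ itself. Define
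\[
 z^p=\sum_e\chi_{p,e}\,z_e .
\]
Then $\partial z^p(u)=\sum_{v:\,pv=u}\partial z(v)=0$ for all $u$. By (b), all these geodesics lie in one ball of radius $2(L+13\lambda)\leq r$. So Corollary~\ref{C-Flow} applies to $z^p$.

Adding to $\Phi$ the terms of $z^p$ with $e\in E_p$ replaces $\Phi_e$ by $\Phi^*_e$ on $E_p$. We estimate the other terms by the triangle inequality and obtain
\begin{align*}
 0&\leq\|\Phi+z^p\|-\|\Phi\|\\
 &\leq\sum_{e\in E_p}(\rk\Phi^*_e-\rk\Phi_e)+\sum_{e\notin E_p}d(pe^-,pe^+)\,w_e .
\end{align*}
The sets $E_p$ are disjoint, so summing over $p$ gives
\[
 0\leq\|\Phi^*\|-\|\Phi\|+\sum_e\kappa(e)w_e .
\]
Take expectations and put $\theta=120\lambda/L\leq250\lambda/r\leq1/5$. Then $\|\Phi\|-\|\Phi^*\|\leq\theta(\|\Phi\|+\|\Phi^*\|)$, and therefore
\[
 \sigma(R)\leq\frac{1+\theta}{1-\theta}\,\sigma^*(\CC)\leq\Bigl(1+\frac{625\lambda}r\Bigr)\sigma^*(\CC).
\]
Since $625\lambda=5000\,\delta\Lambda$, this proves (i).
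\end{IEEEproof}

\medskip
We now show that $\Lambda$ cannot be omitted. The example is a deep invertible circuit of large girth, placed at the bottom of a hyperbolic graph of small diameter.

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{T-Main}(iii)]
Put $\rho=2^r$ and $t=3^{4\rho+1}$. By Erd\H{o}s and Sachs~\cite{ES63} there is a $4$-regular graph of girth greater than $4\rho$ with at most $t$ vertices. Orient it so that all in-degrees and out-degrees are $2$. Form the layered graph with vertices $(u,i)$, $1\leq i\leq t$, and an arc $(u,i)\to(v,i+1)$ for each arc $u\to v$ and each $i<t$. Let $H$ be one of its connected components. Each layer of $H$ has the same number $k\leq t$ of vertices. Cycles of $H$ project to non-backtracking closed walks, so $H$ also has girth greater than $4\rho$.

Let $J=\lceil\log_2(kt)\rceil$. The graph $G$ has vertices $(v,j)$ with $v\in V(H)$ and \emph{level} $0\leq j\leq J$. Join $(v,j)$ to $(v,j+1)$, and to $(w,j)$ whenever $0<d_H(v,w)\leq2^j$. We identify level $0$ with $H$. With all levels $j\geq0$ present, this is the combinatorial horoball over $H$, whose hyperbolicity is bounded by an absolute constant~\cite[Sec.~3.1]{GM08}. Level $J$ is complete, so collapsing the higher levels onto it does not increase distances. Hence $G$ is an isometric subgraph of the horoball, and $\delta(G)\leq\delta_0$ for an absolute constant $\delta_0$.

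At each vertex of $H$ place the invertible map $(a,b)\mapsto(a+b,b)$ from two incoming wires to two outgoing wires, each with alphabet $\F$. The inputs of the first layer and the outputs of the last layer are symbols, and the other wires are the edges of $H$. All remaining spaces on $G$ are zero. This is a realization $R$ of size $2k(t-1)$ of a code $\CC$. Sending all $4k$ symbols to one vertex of level $J$, and imposing $\CC$ there, gives $\sigma^*(\CC)\leq4k(J+1)$. Since $t\leq n\leq t^2(J+1)$ and $J=O(\log t)$, we have $\log_2\log_2n=r+O(1)$, and $\sigma(R)\geq n^{1/3}\sigma^*(\CC)$ for large $r$.

It remains to prove that $R$ is irreducible at radius $r$. Let $B$ be the ball of radius $r$ about $(v,j)$. On a path that ends at level $0$, the $i$th edge from the end moves the first coordinate by at most $2^{i-1}$ in $H$. Thus $B\cap V(H)$ lies in the ball $T$ of $H$ with center $v$ and radius $\rho$, and $T$ induces a tree. Let $B'$ consist of $T$ and all vertices of positive level. As $B\subseteq B'$, it suffices to show that every $B'$-replacement $R'$ has at least $|T|-1$ support edges inside $B'$.

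No directed path of $H$ leaves $T$ and returns, for this would create a cycle of length at most $4\rho$. So the circuit can be evaluated in an order in which the vertices of $T$ are consecutive. Consequently $\CC$ is the graph of $M_2(D\oplus I)M_1$, where $M_1,M_2$ are invertible and $D$ is the map computed by $T$. In $R'$, the part on $B'$ imposes some linear relation $D'$ on the external wires of $T$. The code of $R'$ is the same composition with $D'$ in place of $D$. It follows that $D'$ is the graph of $D$.

The matroid of the code $\{(a,b,a+b,b)\}$ is connected. Joining codes along the edges of a tree forms $2$-sums of their matroids, and a $2$-sum of connected matroids is connected~\cite[Sec.~7.1]{Ox11}. So $D'$ is not a direct product over any partition of its wires. All vertices of $T$ with an external wire therefore lie in one component $K$ of the support of $R'$ inside $B'$.

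Let $X=T\setminus K$. If $X$ is empty, then $|K|\geq|T|$. Otherwise note that every vertex of $X$ has degree $4$ in $T$. So at least $3|X|+1$ edges of $T$ meet $X$, and the forest $T\setminus X$ has at least $2|X|+2$ components. Since $K$ is connected, each of these components is adjacent to a vertex of $K$ at level $1$, and these vertices are distinct. Again $|K|\geq|T|$. Thus $K$ has at least $|T|-1$ edges, as required.
\end{IEEEproof}

\section{Summary for General Graphs}\label{S-Sum}
For $0<\varepsilon<1/28$, let $r_\varepsilon(G)$ be the least radius at which the gap is at most $1+\varepsilon$. Theorem~\ref{T-Main} shows that every graph satisfies
\[
 \delta/6<r_\varepsilon(G)\leq\lceil10^4\,\delta\Lambda/\varepsilon\rceil .
\]
At this radius, any sequence of local reductions, started from any realization and continued until none is left, ends within a factor $1+\varepsilon$ of the least size. We make no claim about the time needed to find a single reduction.

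For bounded degree, parts (i) and (ii) give a dichotomy.

\begin{cor}
For a class $\mathcal G$ of graphs of bounded degree, put $\gamma(r)=\sup_{G\in\mathcal G}\gamma(G,r)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\gamma(r)$ is finite for some $r$.
\item[(ii)] $\gamma(r)=1+O(1/r)$ as $r\to\infty$.
\item[(iii)] The hyperbolicity is bounded on $\mathcal G$.
\end{enumerate}
\end{cor}

These conditions hold for the finite isometric subgraphs of a fixed regular hyperbolic tiling. They fail for cycles and for square grids, where $r_\varepsilon$ is proportional to the diameter. The rate $1/r$ is already best possible for ladders: Lemma~\ref{L-Path}, applied to long paths that change rails every $2r+1$ columns, gives $\gamma(r)\geq1+1/(2r+1)$. The graphs in Theorem~\ref{T-Main}(iii) have large degree. For fixed degree our upper bound is $O(\delta\log(2\delta)/\varepsilon)$, and we do not know whether the logarithm is needed.

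The closest earlier results on codes are the theorem for cycle-free graphs in~\cite{FGL13} and the irreducibility criteria for one cycle in~\cite{GLF12,GLF13}. Theorem~\ref{T-Main}(i) is an approximate form of the former that allows any number of cycles. Part (ii) shows that the failure of the local method on a long cycle persists on every graph of large hyperbolicity. The approach of~\cite{KV03} rests on product factorization, which is not available on general graphs~\cite{FGL13} and was not used here.

For repetition codes of length two, the upper bound corresponds to the classical fact that local geodesics in a hyperbolic space are nearly geodesic~\cite[Thm.~III.H.1.13]{BH99}. The shortening argument in Section~\ref{S-Nec} is modeled on Dehn's algorithm. For longer repetition codes, minimizing the size is the Steiner tree problem. Approximation schemes for tours and Steiner trees in hyperbolic space of fixed dimension are given in~\cite{KL06,KOSW26}; they use random decompositions and dynamic programming, and do not concern arbitrary local optima. Shifted levels go back to Baker~\cite{Ba94}, and exchanging a local optimum with a global one region by region is familiar from geometric local search~\cite{MR10}. The ingredient that lets these ideas reach all linear codes is Proposition~\ref{P-Loc}, which repairs the seams of the exchange using nothing about the code except subadditivity of rank.

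\end{document}
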